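# A description-free sequential optimality condition and its complexity under yes/no feasibility tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Domain Complementary Approximate Karush-Kuhn-Tucker (DCAKKT) condition measures complementarity in the domain, but it still depends on the functions that describe the feasible set. We introduce a geometric version in which the inequality constraints enter only through the set $S$ they define. We also give a randomized method that learns about $S$ only by testing whether points belong to it. Suppose that the objective has a bounded Lipschitz gradient and is bounded below on $S$, and that a ball of small radius $\delta$ inside $S$ is known. For every such closed set, the method finds with high probability a point that is $\varepsilon$-stationary with respect to the normals of $S$ within distance $\delta$, using polynomially many tests. Under a uniform cone condition, $\tilde O(n\delta^{-1}\varepsilon^{-3})$ tests suffice. The joint dependence on $n$ and $\delta$ is optimal up to logarithms when $n\gtrsim\log(1/\delta)$. Deterministic methods need exponentially many evaluations, even with all derivatives of a smooth description. Inside an augmented Lagrangian scheme, the method almost surely gives Clarke stationarity at feasible limit points that satisfy a Mangasarian-Fromovitz condition on the set.

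**Keywords:** Sequential optimality conditions, constraint qualifications, membership oracle, worst-case complexity.

**AMS Classification:** 90C46, 90C30, 90C56, 90C60

# 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in S:=\{x: c(x)\le 0\},\qquad h(x)=0, \tag{1}$$

with $f$, $c$ and $h$ continuously differentiable. Every closed set is the solution set of one smooth inequality, so $S$ is an arbitrary closed set.

Sequential optimality conditions describe what a method guarantees at its limit points without a constraint qualification [1]. The DCAKKT condition of Prado, Santos and Simões [23], which builds on [16], selects the inequalities that are active or violated somewhere in a small ball. It then requires the radius of the ball times the multipliers to vanish. Complementarity thus becomes a statement about the domain.

The stationarity equation, however, is still written with the gradients of $c$. The same is true of AL-AKKT, the strongest condition that the safeguarded augmented Lagrangian method guarantees [2]. This dependence has a cost. In Example 2.1 the objective is linear and $S$ is a half-disc, one side of which is described by a cubic. The augmented Lagrangian method can converge, through strict local minimizers of its subproblems, to a point that has a feasible descent direction.

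We ask whether the passage to the domain can be completed: *can a method of polynomial cost have a guarantee that refers only to $S$, however badly $S$ is described?* The answer is yes, provided that a ball inside $S$ is known.

Call $y\in S$ a $(\delta,\varepsilon)$-stationary point if $-\nabla f(y)$ is within $\varepsilon$ of the cone generated by the normals to $S$ at distance at most $\delta$ from $y$. Under Assumption A of Section 3, in which $G$ bounds $\|\nabla f\|$ and $\Delta$ bounds the initial optimality gap, we prove the following.

1. For an arbitrary closed set, a randomized method finds such a point with polynomially many yes/no feasibility tests (Theorem 3.1).
2. Under a uniform cone condition with aperture $\kappa$, the method needs only $\tilde O(nG^2\Delta\,\kappa^{-3}\delta^{-1}\varepsilon^{-3})$ tests (Theorem 3.2). The set may be nonconvex and its boundary nonsmooth.
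3. Even under the cone condition, every randomized method needs $\Omega(n\Delta/(\delta\varepsilon))$ tests when $G\ge7\varepsilon$ and $n\gtrsim\log(\Delta/(\delta\varepsilon))$ (Theorem 4.1). Every deterministic method needs $e^{\Omega(n)}$ evaluations of a smooth description and all its derivatives (Theorem 4.2).

Combined with an augmented Lagrangian for $h$, the method generates a geometric version of DCAKKT (Theorem 3.3). This condition implies the KKT conditions for *any* description of $S$ that satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ), although the method never sees that description.

Our stationarity notion is of Goldstein type [14]. For smooth $f$, it is a slightly stronger form of the one used by Ding and Yuan [11, Def. 2.4]. Polynomial bounds for related notions are known for convex sets with projection or linear minimization oracles [7], and for Lipschitz constraints whose values and subgradients are available [15]. In the latter case the guarantee depends on the description.

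With membership information alone, polynomial bounds are known for convex problems [21], and convergence has been analyzed for smooth boundaries [8]. Mesh adaptive direct search reaches Clarke stationary points under a hypertangency assumption [4], but it polls a dense set of directions, which gives no bound polynomial in $n$. To our knowledge, no such bound was available for nonconvex sets with nonsmooth boundary. For unconstrained Lipschitz functions, Kornowski and Shamir [20] obtain $O(n\delta^{-1}\varepsilon^{-3})$ from function values. Theorem 3.2 recovers this rate, up to logarithms, with one bit per query.

Three ingredients of the method come from elsewhere. Smoothing a discontinuous penalty goes back to [13, 22]. Infeasible samples are used to estimate normals in evolution strategies [3]. The momentum term is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [10]. The main new step is to show that a very thin and very low penalty confines the iterates, although each iteration sees a single bit.

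Section 2 presents the optimality condition, and Section 3 presents the method and its analysis. The lower bounds are in Section 4, and Section 5 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, $\mathcal B[x,r]$ the closed ball, and $\mathcal P_X$ the projection onto $X$.
- $J_h$ is the Jacobian of $h$, and $K^\circ$ is the polar of a cone $K$.
- $\hat N_S(y)$ is the cone of regular normals, that is, of vectors $\nu$ with $\langle\nu,z-y\rangle\le o(\|z-y\|)$ for $z\in S$.
- $N_S(y)$ is the limiting normal cone. Its closed convex hull is the Clarke normal cone [24].
- $Z$ is a standard Gaussian vector, $\gamma$ is its law, and $\Phi$ is the standard normal distribution function.
- $\tilde O$ hides logarithmic factors.

# 2 The geometric sequential optimality condition

DCAKKT collects the constraints that are active somewhere in a ball. We collect the normals to $S$ in that ball.

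**Definition 2.1.** *For $y\in S$ and $\delta>0$, let $K_\delta(y)$ be the closed convex cone generated by the sets $\hat N_S(z)$, $z\in S\cap\mathcal B[y,\delta]$. The point $y$ is $(\delta,\varepsilon)$-stationary if $\operatorname{dist}(-\nabla f(y),K_\delta(y))\le\varepsilon$.*

By polarity,

$$\operatorname{dist}(-\nabla f(y),K_\delta(y))=\max\{-\langle\nabla f(y),w\rangle: w\in K_\delta(y)^\circ,\ \|w\|\le1\}. \tag{2}$$

The directions in (2) are those along which $S$ can be locally translated into itself. Indeed, the definition of a regular normal gives

$$z+tw\in S\ \text{ for all small } t\ge0\quad\Longrightarrow\quad \langle\nu,w\rangle\le0\ \text{ for all }\nu\in\hat N_S(z). \tag{3}$$

The converse is a classical invariance property (cf. [9, Ch. 4]).

**Lemma 2.1.** *Let $w\in K_\delta(y)^\circ$ and $z\in S$. If $z$ and $z+w$ lie in the interior of $\mathcal B[y,\delta]$, then $z+w\in S$.*

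*Proof.* Put $d(t)=\operatorname{dist}(z+tw,S)$, and let $t_0$ be the largest zero of $d$ in $[0,1]$. Suppose that $t_0<1$. For $t\ge t_0$ close to $t_0$, a point $\pi_t\in S$ nearest to $z+tw$ lies in $\mathcal B[y,\delta]$, and $z+tw-\pi_t\in\hat N_S(\pi_t)$. Hence $d(t+s)^2\le d(t)^2+s^2\|w\|^2$ for $s\ge0$. The continuous function $d^2$ thus has nonpositive upper right derivative on an interval starting at $t_0$. It therefore vanishes there, a contradiction. □

**Definition 2.2** (GDCAKKT)**.** *A feasible point $x^*$ of (1) satisfies the Geometric DCAKKT condition if there exist $x^k\in S$, $\delta_k>0$, $\nu^k\in K_{\delta_k}(x^k)$ and $\lambda^k$ such that $x^k\to x^*$, $\delta_k\to0$,*

$$\nabla f(x^k)+\nu^k+J_h(x^k)^T\lambda^k\to0, \tag{4}$$

$$\delta_k(\|\nu^k\|+\|\lambda^k\|)\to0,\qquad \liminf_k\lambda^k_jh_j(x^k)\ge0\ \text{ for all } j. \tag{5}$$

The first part of (5) is the domain complementarity of [23], and the second is the sign control of [23, Def. 4.1].

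**Theorem 2.1.** *Every local minimizer $x^*$ of (1) satisfies GDCAKKT.*

*Proof.* Let $x^*$ be optimal in $\mathcal B[x^*,r]$, and let $x^k$ minimize $f(x)+\frac k2\|h(x)\|^2+\frac12\|x-x^*\|^2$ over $S\cap\mathcal B[x^*,r]$. The minimum is at most $f(x^*)$. So every limit point $\bar x$ is feasible and satisfies $f(\bar x)+\frac12\|\bar x-x^*\|^2\le f(x^*)$, whence $x^k\to x^*$.

Put $\lambda^k=kh(x^k)$. For large $k$, the vector $\nu^k=-\nabla f(x^k)-J_h(x^k)^T\lambda^k-(x^k-x^*)$ belongs to $\hat N_S(x^k)$. Take $\delta_k=k^{-1}(1+\|\nu^k\|+\|\lambda^k\|)^{-1}$. □

The accompanying qualification does not mention $c$ either.

**Definition 2.3.** *Let $\kappa\in(0,1]$ and $r>0$. The $(\kappa,r)$-cone condition holds at $y\in S$ if some $u$ with $\|u\|\le1$ satisfies*

$$\langle\nu,u\rangle\le-\kappa\|\nu\|\quad\text{for all }\nu\in\hat N_S(z),\ z\in S\cap\mathcal B[y,r]. \tag{6}$$

*It holds uniformly if it holds at every $y\in S$. The domain MFCQ holds at a feasible point $x^*$ if $J_h(x^*)$ has full row rank and some cone condition holds at $x^*$ with $J_h(x^*)u=0$.*

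The cone condition is the usual requirement that $S$ be locally a Lipschitz epigraph. If some smooth description of $S$ near $x^*$ satisfies MFCQ together with $h$, then the domain MFCQ holds, and $N_S(x^*)$ is generated by the active gradients of that description [24, Thm. 6.14]. In that case, item (a) below gives the KKT conditions for that description.

**Theorem 2.2.** *Let $x^*$ satisfy GDCAKKT.*

*(a) If the domain MFCQ holds at $x^*$, then $x^*$ is Clarke stationary: $-\nabla f(x^*)-J_h(x^*)^T\lambda\in\operatorname{conv}N_S(x^*)$ for some $\lambda$.*

*(b) If $f$ is convex, $h$ is affine and $S$ is convex with nonempty interior, then $x^*$ is a global minimizer.*

*Proof.* After changing $\nu^k$ by $o(1)$, Carathéodory's theorem gives $\nu^k=\sum_{i=1}^n\nu^k_i$, with $\nu^k_i\in\hat N_S(z^k_i)$ and $\|z^k_i-x^k\|\le\delta_k$. Put $m_k=\sum_i\|\nu_i^k\|$.

(a) The rank assumption and (4) give $\|\lambda^k\|=O(1+m_k)$. By (6) and (4), for large $k$,

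$$\kappa m_k\le-\langle\nu^k,u\rangle\le O(1)+\|\lambda^k\|\,\|J_h(x^k)u\|=O(1)+o(1+m_k).$$

Thus all the sequences $\nu_i^k$ and $\lambda^k$ are bounded, and we pass to the limit in (4) along a subsequence.

(b) Let $\mathcal B[z,r]\subset S$. Convexity gives $\langle\nu_i^k,z-x^k\rangle\le-(r-\delta_k)\|\nu_i^k\|$. Hence $m_k=O(\|\nu^k\|)$, and $\delta_km_k\to0$ by (5). For feasible $y$ we have $\langle\nu^k,y-x^k\rangle\le\delta_km_k$, so

$$f(y)-f(x^k)\ge\langle\nabla f(x^k),y-x^k\rangle\ge\langle\lambda^k,h(x^k)\rangle-\delta_km_k+o(1).$$

By (5), $f(y)\ge f(x^*)$. □

The next two examples place GDCAKKT among the known conditions.

**Example 2.1** (AL-AKKT does not imply GDCAKKT)**.** Consider

$$\min\ -4x_1-13x_2\quad\text{s.t.}\quad c_1(x)=x_2(x_1^2+x_2^2)\le0,\quad c_2(x)=\|x\|^2-1\le0.$$

The set $S$ is a half-disc. At $x(t)=(t,2t)$ with $t>0$,

$$c_1=10t^3,\qquad \nabla c_1=t^2\begin{bmatrix}4\\13\end{bmatrix},\qquad \nabla^2c_1=t\begin{bmatrix}4&2\\2&12\end{bmatrix}\succ0.$$

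For a safeguarded multiplier $\bar\mu_1\ge0$ and a penalty parameter $\rho$, the equation $\bar\mu_1+10\rho t^3=t^{-2}$ has a root $t\le(10\rho)^{-1/5}$. For large $\rho$, the corresponding $x(t)$ is a strict local minimizer of the augmented Lagrangian.

Suppose that the method in [23, §3] selects these points. If $\rho$ stayed bounded, $c_1$ would stay away from zero, which the update rule for $\rho$ excludes. So the iterates converge to the origin, which therefore satisfies AL-AKKT and DCAKKT. Yet $K_\delta(y)\subset\{0\}\times\mathbb R_+$ for small $\|y\|$ and $\delta$, so GDCAKKT fails.

**Example 2.2** (GDCAKKT does not imply AKKT where $S$ pinches)**.** Let $f=x_1$ and $S=\{0\le x_2-x_1^2\le x_3^2\}$. Both vectors $\pm(-2t,1,0)$ are regular normals at $(t,t^2,0)$. So $-\nabla f\in K_\delta(0)$ for all $\delta$, and GDCAKKT holds at the origin. The approximate KKT (AKKT) condition [1] fails there, because both constraint gradients are orthogonal to $(1,2x_1,0)$.

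# 3 Reaching GDCAKKT with feasibility tests

Until Theorem 3.3 there are no equality constraints, and the following is in force.

**Assumption A.** *The set $S$ is closed and contains $\mathcal B[x^0,\delta]$. On $\mathbb R^n$, the gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le G$. Moreover, $\delta,\varepsilon>0$,*

$$2L\delta\le\varepsilon\le G\qquad\text{and}\qquad\infty>\Delta\ge\max\{f(x^0)-\inf\nolimits_Sf,\ G\delta\}.$$

One can always meet the restrictions on $\delta$ by decreasing it, which only strengthens $(\delta,\varepsilon)$-stationarity. We measure infeasibility by the probability that a nearby random point lies outside $S$.

**Definition 3.1.** *Given $\theta\in(0,1/6]$ and $M\ge G$, put $R=\sqrt n+\sqrt{2\log(1/\theta)}$ and $\sigma=\delta/(4(R+1))$. Let $\chi$ equal $0$ on $S$ and $1$ elsewhere, and define*

$$\Psi(x)=\mathbb E\,\chi(x+\sigma Z),\qquad v(x)=\sigma\nabla\Psi(x),\qquad F=f+M\sigma\Psi.$$

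Differentiating the Gaussian density gives $v(x)=\mathbb E[\chi(x+\sigma Z)Z]$ and $\sigma^2\nabla^2\Psi(x)=\mathbb E[\chi(x+\sigma Z)(ZZ^T-I)]$. Any centered random variable $Y$ satisfies $|\mathbb E[\chi Y]|\le\frac12\mathbb E|Y|$. Therefore

$$\|v(x)\|\le1,\qquad\|\sigma^2\nabla^2\Psi(x)\|\le1. \tag{7}$$

Each iteration of the method tests one random point, and steps away from that point if it is infeasible.

---

**The probing method (PM)**

**Step 0** Choose $\theta$, $M$, $a\in(0,n^{-1/2}]$, $D\ge0$ and positive integers $T$, $B$. Set $\eta=a\sigma/M$, $\beta=D/(2M\sqrt{nT})$, $N=BT$ and $k\leftarrow0$.

**Step 1** If $k$ is a multiple of $T$, reset $d^k=0$. Draw a new Gaussian vector $Z^k$ and set
$$g^k=\nabla f(x^k)+M\chi(x^k+\sigma Z^k)Z^k.$$

**Step 2** Set
$$x^{k+1}=x^k+d^k-\eta g^k,\qquad d^{k+1}=\mathcal P_{\mathcal B[0,D]}(d^k-\beta g^k).$$
Set $k\leftarrow k+1$. If $k<N$, go to Step 1.

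**Step 3** Draw $j$ uniformly from $\{0,\dots,B-1\}$. Draw up to $N$ new Gaussian vectors $Z$, and return the first point $y=x^{jT}+\sigma Z$ with $\|Z\|\le R$ and $y\in S$. If there is none, return $x^0$.

---

PM uses $N$ gradients of $f$ and at most $2N$ feasibility tests. Given the past, $g^k$ has mean $\nabla F(x^k)$. Let $\tau$ be the first $k\le N$ with $\Psi(x^k)>1/2$, and put $\tau=\infty$ if there is none.

We use three standard Gaussian inequalities [6].

- *Poincaré:* $\operatorname{Var}\phi(Z)\le\mathbb E\|\nabla\phi(Z)\|^2$.
- *Concentration:* if $\phi$ is 1-Lipschitz, then $\mathbb E e^{t(\phi(Z)-\mathbb E\phi(Z))}\le e^{t^2/2}$ for all real $t$. In particular, $\mathbb P(\|Z\|>R)\le\theta$.
- *Isoperimetry:* $\gamma(A+\mathcal B[0,t])\ge\Phi(\Phi^{-1}(\gamma(A))+t)$ for Borel sets $A$ and $t\ge0$.

The first lemma links $\Psi$ to the geometry of $S$.

**Lemma 3.1.** *(a) We have $\Psi(x^0)\le\theta$. If $\Psi(x)\le1/2$, then $\mathbb P(\|Z\|\le R,\ x+\sigma Z\in S)\ge1/3$, and so $\operatorname{dist}(x,S)\le\delta/4$.*

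*(b) Let $8M\sqrt\theta\le\varepsilon$, $y\in S$ and $z^1,\dots,z^T\in\mathcal B[y,\delta/2]$. If $\|\frac1T\sum_i\nabla F(z^i)\|\le\varepsilon/2$, then $y$ is $(\delta,\varepsilon)$-stationary.*

*(c) Let the $(\kappa,\delta)$-cone condition hold uniformly, and let $\sqrt\theta\le\kappa/15$. If $1/4\le\Psi(x)\le1/2$, then $\|v(x)\|\ge\kappa/10$.*

*Proof.* Item (a) follows from $\mathbb P(\|Z\|>R)\le\theta$ and $\sigma R\le\delta/4$. For the other items, put $t=\sqrt\theta$. By (7), whenever $\|w\|\le1$,

$$t\langle v(x),w\rangle\le\Psi(x+t\sigma w)-\Psi(x)+\theta/2. \tag{8}$$

(b) Let $w\in K_\delta(y)^\circ$ with $\|w\|\le1$. If $\|Z\|\le R$ and $z^i+\sigma Z\in S$, then $z^i+\sigma Z+t\sigma w\in S$ by Lemma 2.1. Hence $\Psi(z^i+t\sigma w)\le\Psi(z^i)+\theta$, and (8) gives $\langle v(z^i),w\rangle\le2\sqrt\theta$. Since $\nabla F=\nabla f+Mv$,

$$-\langle\nabla f(y),w\rangle\le\frac{L\delta}2-\frac1T\sum_i\langle\nabla F(z^i),w\rangle+2M\sqrt\theta\le\varepsilon.$$

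The claim follows from (2).

(c) Take $y\in S$ within $\delta/4$ of $x$, and take $u$ as in (6). Then $u+\mathcal B[0,\kappa]\subset K_\delta(y)^\circ$. Let $A=\{z:\|z\|\le R,\ x+\sigma z\in S\}$. By Lemma 2.1, $x+t\sigma u+\sigma z\in S$ for every $z\in A+\mathcal B[0,t\kappa]$.

We have $1-\Psi(x)-\theta\le\gamma(A)\le1-\Psi(x)$, so $\gamma(A)\in[1/4,3/4]$ and $|\Phi^{-1}(\gamma(A))|<0.7$. Since $\Phi'>1/5$ on $[-1,1]$, isoperimetry yields

$$1-\Psi(x+t\sigma u)\ge\gamma(A)+t\kappa/5\ge1-\Psi(x)-\theta+t\kappa/5.$$

By (8), $\langle v(x),u\rangle\le\frac32\sqrt\theta-\kappa/5\le-\kappa/10$. □

The next lemma estimates one iteration. A Taylor expansion would leave an error of order $a^2n$. Reducing it to $a^2\sqrt n$ is what makes the bound of Theorem 3.2 linear in $n$. We write $\mathbb E_k$ for expectation given the past, and put

$$b^k=(d^k-\eta\nabla f(x^k))/\sigma,\qquad \mathcal E=5M\sigma a^2\sqrt n.$$

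**Lemma 3.2.** *If $\|b^k\|\le a$, then $\mathbb E_k\|x^{k+1}-x^k\|^2\le4a^2\sigma^2n$ and*

$$\mathbb E_k\Psi(x^{k+1})\le\Psi(x^k)+\langle v(x^k),b^k\rangle-a\|v(x^k)\|^2+3a^2\sqrt n, \tag{9}$$

$$\mathbb E_kF(x^{k+1})\le F(x^k)+\langle\nabla F(x^k),d^k\rangle-\eta\|\nabla F(x^k)\|^2+\mathcal E, \tag{10}$$

$$\mathbb E_k\exp\big(|\Psi(x^{k+1})-\Psi(x^k)|/a\big)\le25. \tag{11}$$

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$, $v=v(x)$, $I=\chi(x+\sigma Z)$ and $Q(z)=\Psi(x+\sigma z)$. We have $x^+=x+\sigma(b-aIZ)$, which gives the first claim. Because $I\in\{0,1\}$,

$$\Psi(x^+)=Q(b)+I\,\big(Q(b-aZ)-Q(b)\big). \tag{12}$$

Define $r(z)=Q(b-az)-Q(b)+a\langle\nabla Q(b),z\rangle$ and $H(s)=\mathbb E\chi(x+\sigma b+\sigma\sqrt sZ)$. Variances of independent Gaussian vectors add, so $\mathbb Er(Z)=H(1+a^2)-H(1)$. For $s\ge1$,

$$|H'(s)|=\frac1{2s}\left|\mathbb E\big[\chi(x+\sigma b+\sigma\sqrt sZ)(\|Z\|^2-n)\big]\right|\le\frac{\sqrt{2n}}4.$$

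Hence $|\mathbb Er(Z)|\le a^2\sqrt n/2$. By (7), $\|\nabla r(z)\|\le a^2\|z\|$, and Poincaré's inequality gives $\operatorname{Var}r(Z)\le a^4n$. Therefore $\mathbb E|r(Z)|\le\frac32a^2\sqrt n$. Since $\mathbb E[IZ]=v$, (12) implies

$$\mathbb E\Psi(x^+)\le Q(b)-a\langle\nabla Q(b),v\rangle+\tfrac32a^2\sqrt n.$$

By (7), $Q(b)\le\Psi(x)+\langle v,b\rangle+a^2/2$ and $\langle\nabla Q(b),v\rangle\ge\|v\|^2-a$. This proves (9).

The mean step is $\sigma(b-av)=d-\eta\nabla F(x)$, so

$$\mathbb Ef(x^+)\le f(x)+\langle\nabla f(x),d-\eta\nabla F(x)\rangle+2La^2\sigma^2n.$$

Adding $M\sigma$ times (9), and using $L\sigma\sqrt n\le L\delta\le M$, we obtain (10).

Finally, (12) and $a\sqrt n\le1$ give

$$|\Psi(x^+)-\Psi(x)|\le2a+|Q(b-aZ)-\mathbb EQ(b-aZ)|.$$

The map $z\mapsto Q(b-az)/a$ is 1-Lipschitz. By concentration, the left side of (11) is at most $2e^{5/2}<25$. □

For an arbitrary closed set, we make the height $M\sigma$ of the penalty exceed the optimality gap.

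**Theorem 3.1.** *Let Assumption A hold and let $\zeta\in(0,1]$. With suitable parameters, PM returns a $(\delta,\varepsilon)$-stationary point with probability at least $1-\zeta$, and*

$$N=\tilde O\big(n^{5/2}\Delta^4\,\zeta^{-5}\delta^{-4}\varepsilon^{-4}\big).$$

*Proof.* Take $D=0$, $T=1$,

$$\theta=\Big(\frac{\zeta\delta\varepsilon}{2^{12}\Delta\sqrt n}\Big)^4,\qquad M=\frac{32\Delta}{\zeta\sigma},\qquad a=\frac{\zeta\varepsilon^2}{320M^2\sqrt n},\qquad N=\lceil\Delta/\mathcal E\rceil.$$

Then $M\ge G$, so $\|b^k\|\le a$. Since $R+1\le4\sqrt n\,\theta^{-1/4}$, we also have $8M\sqrt\theta\le\varepsilon$. Moreover, $\Delta/\mathcal E=640M^4\sqrt n/(\zeta\varepsilon^4)\ge640/\zeta$. This gives the stated bound on $N$, as well as $N\mathcal E\le2\Delta$.

Put $\tau'=\min\{\tau,N\}$. The point $x^{\tau'-1}$ is within $\delta/4$ of $S$, and

$$\mathbb E\max_{k<N}\|x^{k+1}-x^k\|^2\le4a^2\sigma^2nN\le\frac{8\sigma\sqrt n\,\Delta}{5M}\le\frac{\delta^2}{16}.$$

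Thus $\mathbb Ef(x^{\tau'})\ge\inf_Sf-G\delta/2$. Also, $F(x^0)\le f(x^0)+M\sigma\theta\le f(x^0)+G\delta/4$. Summing (10) up to the stopping time $\tau'$, we get

$$\eta\,\mathbb E\sum_{k<\tau'}\|\nabla F(x^k)\|^2+\frac{M\sigma}2\,\mathbb P(\tau\le N)\le2\Delta+N\mathcal E\le4\Delta.$$

It follows that $\mathbb P(\tau\le N)\le\zeta/4$. For the index $j$ of Step 3,

$$\mathbb E\big[\|\nabla F(x^j)\|^2\mathbf 1_{\tau>N}\big]\le\frac{4\Delta}{\eta N}\le\frac{4\mathcal E}{\eta}=\frac{\zeta\varepsilon^2}{16}.$$

So the event that $\tau>N$ and $\|\nabla F(x^j)\|>\varepsilon/2$ has probability at most $\zeta/4$. When $\tau>N$, Step 3 finds no point with probability at most $(2/3)^N\le\zeta/4$. Outside these three events, Lemma 3.1(b) applies. □

Under the cone condition, $M$ can be taken of order $G/\kappa$. The penalty then has height only $O(G\delta/(\kappa\sqrt n))$, and $F$ may be unbounded below. It is the slope found in Lemma 3.1(c) that keeps the iterates near $S$.

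**Theorem 3.2.** *Let Assumption A hold, and let $S$ satisfy the $(\kappa,\delta)$-cone condition uniformly. Put $\Lambda=\log\big(en\Delta/(\kappa\delta\varepsilon)\big)$. With suitable parameters, PM returns a $(\delta,\varepsilon)$-stationary point with probability at least $9/10$, and*

$$N=O\Big(\frac{nG^2\Delta}{\kappa^3\delta\varepsilon^3}\,\Lambda^{3/2}\Big).$$

*Proof.* Let $\omega\le1/300$ be a positive absolute constant, to be fixed below. Take

$$M=\frac{40G}\kappa,\quad \theta=\Big(\frac{\varepsilon}{8M}\Big)^2,\quad T=\Big\lceil\frac{\Lambda nM^2}{\omega^2\varepsilon^2}\Big\rceil,\quad a=\frac{\omega\sqrt n}T,\quad D=\eta G,\quad B=\Big\lceil\frac{\Delta}{\omega\varepsilon DT}\Big\rceil.$$

Then $\sqrt\theta\le\kappa/15$, $\|b^k\|\le2\eta G/\sigma=a\kappa/20$, and

$$a\sqrt n\le\frac{\omega^3\varepsilon^2}{\Lambda M^2}\le\frac{\omega^3\kappa^2}{1600\Lambda}. \tag{13}$$

We have $DT=\omega\kappa\sigma\sqrt n/40$ and $G/\varepsilon\le\Delta/(\delta\varepsilon)$. The latter gives $\delta/(\sigma\sqrt n)=O(\sqrt\Lambda)$. Hence, for an absolute constant $C$,

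$$N\le C\omega^{-4}\frac{nG^2\Delta}{\kappa^3\delta\varepsilon^3}\Lambda^{3/2}\le C\omega^{-4}e^{5\Lambda}. \tag{14}$$

*The iterates stay near $S$.* Put $\xi_k=(\Psi(x^{k+1})-\Psi(x^k))/a$. Suppose that $\Psi(x^k)\in[1/4,1/2]$. Lemma 3.1(c) gives $\|b^k\|\le a\|v(x^k)\|/2$. So (9) and (13) yield

$$\mathbb E_k\xi_k\le-\kappa^2/200+3a\sqrt n\le-\kappa^2/400.$$

Let $s=\kappa^2/10^4$. From $e^{s\xi}\le1+s\xi+s^2e^{|\xi|}$ and (11), we get $\mathbb E_ke^{s\xi_k}\le1$. If instead $\Psi(x^k)<1/4$, then (11) gives $\mathbb E_ke^{s\xi_k}\le25$.

Consequently, the process $Y_k=\exp\big(s(\Psi(x^{\min\{k,\tau\}})-1/4)/a\big)$ satisfies $Y_0\le1$ and $\mathbb E_kY_{k+1}\le Y_k+25$. By Markov's inequality and (13),

$$\mathbb P(\tau\le N)\le26Ne^{-s/(4a)}\le26N\exp\big(-\Lambda/(25\omega^3)\big).$$

In view of (14), we can fix $\omega$ so small that

$$\mathbb P(\tau\le N)\le\omega N^{-2}. \tag{15}$$

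If $\tau>N$, then $\operatorname{dist}(x^N,S)\le\delta/4$. In any case this distance is at most $\|x^N-x^0\|$, whose root mean square is at most $2Na\sigma\sqrt n\le N\delta/2$. By (15) and the Cauchy-Schwarz inequality, $\mathbb E\operatorname{dist}(x^N,S)\le3\delta/4$. Since $M\sigma\theta\le G\delta/4$,

$$F(x^0)-\mathbb EF(x^N)\le2\Delta. \tag{16}$$

*Block averages of $\nabla F$ are small.* This step follows [10]. Fix a block $jT\le k<(j+1)T$, over which the sums below range, and put $V_j=\sum_k\nabla F(x^k)$. For $\|w\|\le D$, nonexpansiveness of the projection and telescoping give

$$\sum_k\langle g^k,d^k-w\rangle\le\frac{D^2}{2\beta}+\frac\beta2\sum_k\|g^k\|^2.$$

Since $\mathbb E\|g^k\|^2\le4M^2n$, the right side has expectation at most $2DM\sqrt{nT}$. Orthogonality of martingale increments gives $\mathbb E\|\sum_kg^k-V_j\|\le2M\sqrt{nT}$. Choosing $w$ with $\langle V_j,w\rangle=-D\|V_j\|$, we obtain

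$$\mathbb E\sum_k\langle\nabla F(x^k),d^k\rangle=\mathbb E\sum_k\langle g^k,d^k\rangle\le-D\,\mathbb E\|V_j\|+4DM\sqrt{nT}.$$

Now sum (10) over all iterations and use (16). For the random index $j$ of Step 3,

$$\mathbb E\frac{\|V_j\|}T\le\frac{2\Delta}{DN}+4M\sqrt{\frac nT}+\frac{5M^2a\sqrt n}G\le11\omega\varepsilon.$$

Thus $\|V_j\|/T\le\varepsilon/2$, except with probability $22\omega$.

*Blocks have small diameter.* Each step is the sum of its conditional mean, of norm at most $2a\sigma$, and a martingale increment with second moment at most $a^2\sigma^2n$. By Doob's inequality and $T\ge n$,

$$\mathbb E\max_k\|x^k-x^{jT}\|\le2a\sigma T+2a\sigma\sqrt{nT}\le4\omega\sigma\sqrt n\le\omega\delta.$$

So the selected block lies in $\mathcal B[x^{jT},\delta/4]$, except with probability $4\omega$.

By these estimates, (15) and Lemma 3.1(a), the hypotheses of Lemma 3.1(b) hold for the returned point, except with probability $27\omega+(2/3)^N\le1/10$. □

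**Remark 3.1.** Let $S$ be the epigraph of a 1-Lipschitz function $g$ that is bounded below, and let $f(x)=x_n$. The cone condition holds with $\kappa=1/\sqrt2$. For $\varepsilon<1$, a $(\delta,\varepsilon)$-stationary point gives an element of the Goldstein $\delta$-subdifferential of $g$ with norm at most $\varepsilon/(1-\varepsilon)$. So, for noiseless $g$, questions of the form "is $g(z)\le s$?" suffice for the rate of [20], up to logarithms.

We return to problem (1). Assume that $\mathcal B[x^0,r_0]\subset S$, and that $f$ and $h$ are $C^2$ with known bounds on their values and first two derivatives. When $S$ is compact, such bounds exist after a cutoff outside a neighborhood of $S$. At outer iteration $k$, let

$$f_k=f+\langle\bar\lambda^k,h\rangle+\tfrac{\rho_k}2\|h\|^2,$$

where $\bar\lambda^k$ lies in a fixed box. Any update rules for $\bar\lambda^k$ and $\rho_k>0$ are allowed. Let $\Gamma_k=O(1+\rho_k)$ be an upper bound for $1$, $2|f_k|$, $\|\nabla f_k\|$, $\|\nabla^2f_k\|$ and $\|\bar\lambda^k+\rho_kh\|$.

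**Theorem 3.3.** *In this setting, let $y^k$ be the output of PM for $f_k$, started at $x^0$ and run as in Theorem 3.1 with*

$$G=L=\Delta=\Gamma_k,\qquad\varepsilon=1/k,\qquad\delta=\delta_k:=\min\{r_0,\,1/(2k\Gamma_k)\},\qquad\zeta=1/k^2.$$

*Iteration $k$ uses a number of tests polynomial in $n$, $k$, $\Gamma_k$ and $1/r_0$. All limit points of $\{y^k\}$ belong to $S$. Almost surely, every limit point with $h(x^*)=0$ satisfies GDCAKKT, and so it is Clarke stationary if the domain MFCQ holds there.*

*Proof.* Assumption A holds for each subproblem, and $y^k\in S$. Theorem 3.1 gives the cost. By the Borel-Cantelli lemma, almost surely $y^k$ is $(\delta_k,1/k)$-stationary for $f_k$ for all large $k$.

Let $\nu^k$ be the projection of $-\nabla f_k(y^k)$ onto $K_{\delta_k}(y^k)$, and put $\lambda^k=\bar\lambda^k+\rho_kh(y^k)$. Then (4) holds, and $\delta_k(\|\nu^k\|+\|\lambda^k\|)\le2\delta_k\Gamma_k\le1/k$. Finally, $\lambda_j^kh_j(y^k)\ge\bar\lambda_j^kh_j(y^k)$, which tends to zero along any subsequence converging to a feasible point. □

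In Example 2.1, after a cutoff of $f$, Theorems 3.3 and 2.2(b) show that $y^k$ converges almost surely to the global minimizer.

# 4 Neither the factor $n/\delta$ nor the randomness can be avoided

In this section $n\ge2$, and we write $x=(z,s)\in\mathbb R^{n-1}\times\mathbb R$. The first result shows that, for fixed $\kappa\le1/7$ and $G/\varepsilon\ge7$, Theorem 3.2 is optimal up to logarithms once $n\gtrsim\log(\Delta/(\delta\varepsilon))$.

**Theorem 4.1.** *Let $G\ge7\varepsilon$, $\Delta\ge G\delta$ and $m:=\lfloor\Delta/(896\,\delta\varepsilon)\rfloor\ge2$. Let $f(z,s)=-7\varepsilon s$ and $x^0=0$. Consider a randomized algorithm whose only access to $S$ consists of fewer than $(m-1)n$ feasibility tests. There is a set $S$, satisfying Assumption A and the uniform $(1/7,\delta)$-cone condition, on which it returns a $(\delta,\varepsilon)$-stationary point with probability at most $4m^2n2^{-n}$.*

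*Proof.* Rescale so that $\delta=1$. Let $p_0=0$, and let $p_1,\dots,p_m$ be independent and uniform in the ball of radius $64$ of $\mathbb R^{n-1}$. Let $p(s)$ be the piecewise affine path with $p(128i)=p_i$ and $p(s)=0$ for $s\le0$. This path is 1-Lipschitz. Define the corridor

$$S=\{(z,s): s\le128m,\ \|z-p(s)\|\le8\}.$$

Assumption A holds with $L=0$.

Fix $y=(z,s)\in S$ and put $e=z-p(s)$. Let $u=e/\|e\|$ if $\|e\|\ge6$, and $u=0$ otherwise. Suppose that $(z',s')\in S\cap\mathcal B[y,1]$ and that $e'=z'-p(s')$ has norm $8$. Then $\|e'-e\|\le2$, so $\langle e'/8,u\rangle\ge1/2$. Every direction $w=(w_z,w_s)\in(-6u,\pm1)+\mathcal B[0,1]$ therefore satisfies

$$\langle e'/8,w_z\rangle+|w_s|\le-3+1+\sqrt2<0.$$

So small steps along $w$ preserve the lateral constraint.

With the minus sign, they also preserve $s\le128m$, and (3) gives the cone condition with the vector $(-6u,-1)/7$. If $s<128m-1$, then (3) gives $(-6u,1)\in K_1(y)^\circ$. By (2), $y$ is then not $(1,\varepsilon)$-stationary. Hence, with $S_i=S\cap\{s>128i\}$, all stationary points lie in $S_{m-1}$.

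By averaging, it suffices to consider a deterministic algorithm on this random set. Assume that it makes exactly $N=(m-1)n$ tests, the last one at its output. Let $\tau_i$ be the index of its first test in $S_i$. If it succeeds, then $\tau_{m-1}\le N$, and so

$$\tau_{i+1}\le\min\{N,\ \tau_i+n-1\}\quad\text{for some } i\in\{0,\dots,m-2\}. \tag{17}$$

Fix $i$ and condition on $p_1,\dots,p_i$, which determine $S\setminus S_i$. Up to and including test $\tau_i$, the algorithm tests the same points as it would on $S\setminus S_i$. Enumerating the value of $\tau_i$ and the subsequent answers shows that tests $\tau_i,\dots,\tau_i+n-1$ belong to a fixed set of at most $N2^n$ points.

A fixed point $(z,s)$ lies in $S_{i+1}$ only if $z$ is within distance $8$ of a prescribed convex combination of $p_j$ and $p_{j+1}$, where $j\ge i+1$. One of the two has weight at least $1/2$. Given the other, it must lie in a prescribed ball of radius $16$, which has probability at most $4^{-(n-1)}$. Thus (17) has probability at most $(m-1)N2^n4^{-(n-1)}\le4m^2n2^{-n}$. □

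Deterministic methods need exponentially many queries to find Goldstein stationary points of Lipschitz functions [12, 18]. The next result shows that the obstruction is present within smooth nonlinear programming. It applies to deterministic augmented Lagrangian, sequential quadratic programming and interior-point methods of any order. As in [17], the proof hides a descent direction from finitely many queries.

**Theorem 4.2.** *Fix $r\in\mathbb N$, $f(z,s)=s$ and $x^0=(0,4)$. Consider a deterministic algorithm that evaluates a scalar constraint $c$ and all its derivatives at $N$ points, where $N+1<e^{(n-1)/16}$. There exists $c\in C^\infty$, with derivatives up to order $r$ bounded by $1$, such that:*

*(i) $S=\{c\le0\}$ satisfies Assumption A and the uniform cone condition, with $G=\delta=1$, $\Delta=7$ and $\varepsilon=\kappa=1/2$;*

*(ii) the output of the algorithm is not $(1,1/2)$-stationary.*

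*Proof.* Let $\psi(s)=\operatorname{sign}(s)e^{-1/s^2}$. Answer every query as if $c=-\alpha\psi(s)$, where $\alpha>0$ depends only on $n$ and $r$ and is fixed below. Let $X=\{(z_i,s_i)\}$ consist of the queries and the output.

*The set.* For a uniformly random unit vector $u\in\mathbb R^{n-1}$, the inequality $|\langle z_i-z_j,u\rangle|\le\frac12\|z_i-z_j\|$ fails with probability at most $2e^{-(n-1)/8}$ [5, Lemma 2.2]. So some $u$ satisfies it for all pairs.

Let $\pi$ be the projection onto $u^\perp$. Then $|\langle z_i-z_j,u\rangle|\le\|\pi z_i-\pi z_j\|$. Hence the 1-Lipschitz function $\varphi(z')=\min_i\{\langle z_i,u\rangle+\|z'-\pi z_i\|\}$ satisfies $\varphi(\pi z_i)=\langle z_i,u\rangle$. Define

$$g(z)=\mathcal P_{[-3,3]}\big(\varphi(\pi z)-\langle z,u\rangle\big),\qquad S=\{(z,s):s\ge g(z)\}.$$

The function $g$ is $\sqrt2$-Lipschitz and vanishes at every $z_i$. The set $S$ is mapped into itself by translations along $(0,1)+\mathcal B[0,1/2]$. Together with (3) and $|g|\le3$, this gives (i).

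Within distance $1$ of any $z_i$, we have $g(z+tu)=g(z)-t$ for small $t$. If the output $y$ is feasible, then $(u,-1)\in K_1(y)^\circ$, and the distance in (2) is at least $1/\sqrt2$. This gives (ii).

*The description.* Let $\varrho$ be a smooth probability density supported in the unit ball, and put $\tilde g(z,s)=\int g(z+s\xi/8)\varrho(\xi)\,d\xi$. For $s\ne0$ we have $|\tilde g-g|<|s|/4$, and the derivatives of $\tilde g$ of order $j\ge1$ are $O(|s|^{1-j})$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. Put $A=\phi(\tilde g/s)$ for $s\neq0$. The derivatives of $A$ of order $j$ are $O(|s|^{-j})$. All these constants depend only on $n$ and $j$. So $\psi A$, extended by zero, is smooth and flat on $\{s=0\}$. We can therefore fix $\alpha$ in advance so that the derivatives of $\alpha\psi A$ up to order $r$ are at most $1/2$.

Moreover, $A=1$ near each point of $X$ with $s_i\ne0$. Where $A>0$ we have $|g|<|s|$, so there $s$ and $s-g$ have the same sign.

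By summing small multiples of bump functions, construct a smooth $c_0$ that is positive on $\{s<g\}\setminus X$, negative on $\{s>g\}\setminus X$, and zero with all its derivatives elsewhere. Scale it so that its derivatives up to order $r$ are at most $1/2$. Then $c=c_0-\alpha\psi A$ satisfies $\{c\le0\}=S$ and agrees with all the answers given. □

On all these instances, PM succeeds with probability at least $9/10$ after $\tilde O(n)$ evaluations of the sign of $c$.

# 5 Final remarks

DCAKKT moved complementarity from the image of the constraints to their domain. For inequality constraints with a known interior ball, the stationarity equation and the constraint qualification can be moved there too, at polynomial cost. Under a uniform cone condition, randomness reduces the worst-case cost from exponential to nearly linear in the dimension.

We do not claim that the powers of $\varepsilon$ and $\kappa$ in Theorem 3.2, or the exponents in Theorem 3.1, are optimal. The parameters of PM use bounds on the problem constants, and we have not tested the method numerically. Equality constraints are still handled through their description. Finally, Example 2.2 shows that GDCAKKT complements the known conditions, and does not replace them, at points where $S$ pinches.
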